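# Empirical Likelihood Tests in High Dimensional Partially Linear Models: Wilks' Theorem for Every Design and the Smoothness Boundary in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies tests of $\beta=\beta_0$ in the model $Y=X^{\mathrm T}\beta+g(T)+\varepsilon$, where $X$ has dimension $p$, $T\in[0,1]^d$ with $d$ fixed, and $g$ has Hölder smoothness $s$. Two empirical likelihood statistics are built from local contrasts and a weight matrix with bounded spectrum. Suppose that the errors are independent and centered, with uniformly integrable squares and variances bounded below. Then the null limits are $\chi^2_2$ when $s>d/2$ and $\chi^2_1$ when $s>d/4$, respectively, uniformly over $p$ and over all designs. The smoothness needed for optimal power is then determined, apart from boundary cases, in an isotropic Gaussian model where $p=\lceil n^\gamma\rceil$, $1\le\gamma<2$, and each coordinate of $E(X|T)$ has smoothness $b$. If $s>d/4$ or $s+b>d(2+\gamma)/4$, the signed root of the second statistic is valid and attains the exact asymptotic minimax power against alternatives with $E(X|T)=0$. If both inequalities are reversed, no valid test has nontrivial minimax power at the same separation rate.

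**Keywords** Empirical likelihood, high dimensional regression, minimax power, partially linear models, Wilks' theorem.

## 1 Introduction

Genomic studies often relate a clinical outcome to thousands of expression levels while adjusting for a few variables, such as age, whose effects are nonlinear. Expression levels can be strongly correlated and heavy tailed, and they can depend irregularly on the adjustment variables. With a few hundred subjects, assumptions on their joint distribution are hard to check. It is therefore useful to have a test whose level does not rest on such assumptions. We work with the partially linear model of [1],

$$Y_i=X_i^{\mathrm T}\beta+g(T_i)+\varepsilon_i,\qquad i=1,2,\cdots,n,\tag{1}$$

where $X_i\in\mathbb R^p$, $T_i\in[0,1]^d$, $d$ is fixed and $g$ is unknown. The hypothesis is

$$H_0:\beta=\beta_0\quad\text{vs}\quad H_1:\beta\ne\beta_0,\tag{2}$$

and $p$ may be much larger than $n$.

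For linear models, [2] and [3] tested (2) with quadratic forms, and [4] found the detection boundary. [5] applied empirical likelihood [6] to paired observations. Liu, Ren and Zhang [7] extended this approach to (1) with $d=1$. Their main theorem gives a weighted chi-square null limit, which becomes $\chi_2^2$ after an adjustment. It assumes a factor model and moment conditions for $X$, a density for $T$, and at least one continuous derivative of $g$ and of every coordinate of $E(X|T)$. Their quadratic estimating function uses only $n/2$ pairs of observations, which limits its power.

Other tests of (2) include the $F$-type test of [8] for $p<n$, the high dimensional tests of [9, 10], and the projection tests of [11], which allow heteroscedasticity. The closest later result known to us is [12]. It allows a general estimator $\widehat g$ and even a high dimensional $T$. With $\Sigma_X=E(XX^{\mathrm T})$, it requires fourth moments, $\mathrm{tr}(\Sigma_X^4)=o\{\mathrm{tr}^2(\Sigma_X^2)\}$, and the bias condition $n\|E[\{g(T)-\widehat g(T)\}X]\|^2=o\{\mathrm{tr}^{1/2}(\Sigma_X^2)\}$. Calibration across dimensional regimes was studied by [13] for means and covariances, and by [14] for $o(n)$ restrictions in sparse linear models. These results also restrict the distribution of the observations or the design.

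This paper redesigns the two estimating functions of [7] and makes three contributions.

First, Wilks' theorem holds without an adjustment factor and with no assumption on the design or on $p$ (Theorem 2.1). The errors need only satisfy a uniform second moment condition. Smoothness $s>d/2$ of $g$ suffices when both estimating functions are used, and $s>d/4$ suffices for the quadratic one alone.

Second, under moment, trace and smoothness conditions on the design, the tests detect a squared signal smaller by the factor $\sqrt n$ than that detected by the quadratic estimating function of [7] (Theorem 2.2).

Third, in an isotropic Gaussian model with $p=\lceil n^\gamma\rceil$ and $1\le\gamma<2$, we find the smoothness region in which a valid test can have optimal power, leaving only its boundary open (Theorem 2.3). One test is optimal throughout the region. In particular, the exponent $d/4$ cannot be lowered by any test that keeps the optimal rate.

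Several ingredients are borrowed. Local differencing and local centering appear in [15, 16]. Capping a spectrum to suppress confounding is the idea of the Trim transform [17], which was developed for sparse estimation. Empirical likelihood for martingales goes back to [18], and normal limits for quadratic forms with small operator norm are treated in [19]. Thresholds at $d/4$ are known for other functionals [20, 21]. Our lower bound combines random bump functions as in [21], the undetectability of weak covariance spikes [22], and a second moment argument in the style of [23].

Section 2 gives the tests and the main results. Section 3 treats nuisance coefficients, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 The Proposed Test

Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\delta=\beta-\beta_0$, let $X$ be the matrix with rows $X_i^{\mathrm T}$, and let $Y=(Y_1,\cdots,Y_n)^{\mathrm T}$. The *design* is $\{(X_i,T_i)\}_{i\le n}$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $p$ or the design.

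The ball $\mathcal H^s(C_0)$ consists of the functions on $[0,1]^d$ whose partial derivatives of order less than $s$ are bounded by $C_0$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $C_0$. Fix an integer $\nu\ge d$. All smoothness exponents are taken in $(0,\nu]$. Let $\kappa$ be the dimension of the space of polynomials of degree less than $\nu$ in $d$ variables.

The tests use an integer block size $k$ and a spectral parameter $q$ with

$$k\to\infty,\qquad k=o(q),\qquad q\le n/\log n.\tag{3}$$

We take $n$ large throughout. The *default tuning* is $k=\lceil\log n\rceil$ and $q=n/\log n$.

We first remove $g$ locally. Divide $[0,1]^d$ into cubes of side

$$h=\lfloor\{n/(k\log n)\}^{1/d}\rfloor^{-1}.$$

Within each cube, group the observations in order of their indices into blocks of size $k$, and discard the remainder. At most $n/\log n$ observations are lost, so the number $M$ of blocks satisfies $Mk\sim n$.

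For each block, choose $r=k-\kappa$ orthonormal contrasts that are supported on the block, depend only on the $T_i$, and annihilate all polynomials of degree less than $\nu$. For $d=\nu=1$, Helmert contrasts will do. Stack the contrasts as the rows of an $n'\times n$ matrix $H$, where $n'=Mr$. Then $HH^{\mathrm T}=I$. A subscript $\ell$ selects the $r$ rows belonging to block $\ell$.

Put $f=H(g(T_1),\cdots,g(T_n))^{\mathrm T}$. For $g\in\mathcal H^s(C_0)$ and every design, Taylor's theorem gives

$$\|f_\ell\|^2\le Ckh^{2s},\qquad \|f\|^2\le Cnh^{2s}.\tag{4}$$

Next we choose the weights. Set

$$R=H(Y-X\beta_0),\qquad W=HX,\qquad K=WW^{\mathrm T}.$$

Let $A$ maximize $\mathrm{tr}(BK)$ over the compact convex set

$$\mathcal A=\{B=B^{\mathrm T}:\ B_{\ell\ell}=0\text{ for all }\ell,\ \|B\|_F\le1,\ \|B\|\le q^{-1/2}\},\tag{5}$$

where $B_{\ell j}$ denotes an $r\times r$ block. By Lemma A.1 there is a maximizer with $\|A\|_F=1$. We use such a maximizer, selected as a measurable function of $K$.

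Let $K^\circ$ be $K$ with its diagonal blocks set to zero. If $K^\circ/\|K^\circ\|_F$ belongs to $\mathcal A$, it equals $A$ by the Cauchy–Schwarz inequality. Thus the usual U-statistic weights are changed only when they have a large eigenvalue.

As in [7], let $\alpha\ne0$ be a prescribed direction in $\mathbb R^p$. Let $v$ maximize $v^{\mathrm T}W\alpha$ over the unit vectors with $\max_\ell\|v_\ell\|^2\le k/q$. The estimating functions are

$$U_\ell=\sum_{j<\ell}R_\ell^{\mathrm T}A_{\ell j}R_j,\qquad V_\ell=v_\ell^{\mathrm T}R_\ell,\qquad \ell=1,2,\cdots,M.$$

Define

$$l_2=-2\log\sup\Big\{\prod_{\ell=1}^M(M\pi_\ell):\ \pi_\ell\ge0,\ \sum_\ell\pi_\ell=1,\ \sum_\ell\pi_\ell U_\ell=\sum_\ell\pi_\ell V_\ell=0\Big\},$$

with $l_2=\infty$ if the constraints cannot be met. Define $l_1$ in the same way without the constraint on $V_\ell$, and let $S=\mathrm{sign}(\sum_\ell U_\ell)\sqrt{l_1}$.

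The null distributions require two assumptions.

**A1** Given the design, the $\varepsilon_i$ are independent, have mean zero and variance at least $\sigma_0^2>0$, and satisfy $E\{\varepsilon_i^21(|\varepsilon_i|>t)\}\le\omega(t)$ for $t\ge0$. Here $\omega$ is a fixed bounded function with $\omega(t)\to0$ as $t\to\infty$.

**A2** $g\in\mathcal H^s(C_0)$.

**Theorem 2.1** *Suppose that* A1, A2, (3) *and $H_0$ hold, and let $n\to\infty$.*

(i) *If $nh^{2s}=o(\sqrt q)$, then $S\xrightarrow{d}N(0,1)$, and hence $l_1\xrightarrow{d}\chi_1^2$.*

(ii) *If $nh^{2s}\to0$, then $l_2\xrightarrow{d}\chi_2^2$.*

*The convergence holds conditionally on the design. It is uniform over $p$, $\alpha$, all designs, and all error laws and functions $g$ allowed by* A1 *and* A2. *With the default tuning,* (i) *applies for every $s>d/4$ and* (ii) *for every $s>d/2$.*

At level $a\in(0,1)$, we reject when $l_2$ exceeds the upper $a$-quantile of $\chi^2_2$. Alternatively, we reject when $S>z_a=\Phi^{-1}(1-a)$, where $\Phi$ is the standard normal distribution function.

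**Remark 2.1** A1 holds for independent errors with a common law of finite positive variance that are independent of the design. The setting of [7] is therefore covered with $d=s=1$. None of the conditions of [7] on $X$, $E(X|T)$, $\alpha$ or the density of $T$ is needed. The covariates may be dependent across subjects and need not have any moments.

To describe the local power, we need conditions on the design.

**A3** $X_i=\eta(T_i)+D_i$, where every coordinate $\eta_j$ belongs to $\mathcal H^b(C_0)$. Given $T_1,\cdots,T_n$, the $D_i$ are independent, with mean zero, a nonrandom covariance matrix $\Sigma\succeq cI_p$, and $E(u^{\mathrm T}D_i)^4\le C(u^{\mathrm T}\Sigma u)^2$ for all $u$. The errors have conditional variance $\sigma^2$.

**A4** With $\tau=\mathrm{tr}(\Sigma^2)$, we have $nh^{2s}\to0$, $ph^{2b}\to0$ and $q^2\{\mathrm{tr}(\Sigma^4)/\tau^2+k/n\}\to0$.

**Theorem 2.2** *Suppose that* A1–A4 *and* (3) *hold, that $k\,\delta^{\mathrm T}\Sigma\delta\to0$, and that*

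$$\frac{n\|\Sigma\delta\|^2}{\sigma^2\sqrt{2\tau}}\to\theta<\infty.$$

*Then $S\xrightarrow{d}N(\theta,1)$. If also $\sqrt n\,ph^{2b}\|\delta\|\to0$ and $\sqrt n\,\alpha^{\mathrm T}\Sigma\delta/(\sigma\sqrt{\alpha^{\mathrm T}\Sigma\alpha})\to\theta'\in\mathbb R$, then $l_2$ converges in distribution to a noncentral $\chi_2^2$ variable with noncentrality $\theta^2+\theta'^2$.*

**Remark 2.2** Let $d=s=b=1$ and $p\le n^\gamma$ with $\gamma<2$. Under the usual condition $\mathrm{tr}(\Sigma^4)=o(\tau^2)$, A4 holds when $k$ and $q$ diverge slowly enough. The shift $\theta$ is that of the full U-statistic of [3] in a linear model. For $\eta=0$, the corresponding shift in Equation (8) of [7] is $\sqrt n\|\Sigma\delta\|^2/(\sigma^2\sqrt{2\tau})$, which is smaller by the factor $\sqrt n$.

We now ask how much smoothness any test needs. Let $\mathcal G(s,b)$ be the model (1) with independent and identically distributed observations in which

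$$X=\eta(T)+D,\qquad T\sim U([0,1]^d),\qquad D\sim N(0,I_p),\qquad\varepsilon\sim N(0,\sigma^2).$$

Here $T$, $D$ and $\varepsilon$ are independent, $g\in\mathcal H^s(1)$, every $\eta_j\in\mathcal H^b(1)$, and $1/2\le\sigma^2\le2$. A sequence of tests $\phi_n$ is called *valid* if $\limsup_n\sup E\phi_n\le a$, where the supremum is over the null laws in $\mathcal G(s,b)$.

Fix $\theta>0$. Let $\Pi_n(\phi_n)$ be the infimum of $E\phi_n$ over the laws in $\mathcal G(s,b)$ with $\eta=0$ and

$$\|\delta\|^2=\theta\sigma^2\sqrt{2p}/n.\tag{6}$$

The order $\sqrt p/n$ is the detection rate for dense alternatives in the linear model with unknown variance [4].

**Theorem 2.3** *Let $p=\lceil n^\gamma\rceil$ with $1\le\gamma<2$.*

(i) *Suppose that*

$$s>\frac d4\qquad\text{or}\qquad s+b>\frac{d(2+\gamma)}4.\tag{7}$$

*With the default tuning, the size of $\phi_n=1(S>z_a)$ tends to $a$ uniformly over the null laws in $\mathcal G(s,b)$, and $\Pi_n(\phi_n)\to\Phi(\theta-z_a)$. If also $b>d(\gamma-1)/4$, its power averaged over the sphere* (6) *tends to $\Phi(\theta-z_a)$ uniformly over all $g$, $\eta$ and $\sigma$ in the model.*

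(ii) *For all $s$ and $b$, every valid sequence satisfies $\limsup_n\Pi_n(\phi_n)\le\Phi(\theta-z_a)$. This remains true if $g$ and $\eta$ are known to be zero.*

(iii) *If $s<d/4$ and $s+b<d(2+\gamma)/4$, every valid sequence satisfies $\limsup_n\Pi_n(\phi_n)\le a$, however large $\theta$ is.*

**Remark 2.3** For $d=1$ and $p=n$, the region (7) is $s>1/4$ or $s+b>3/4$. Under the first condition, $\eta$ needs no smoothness for validity. The reason is that confounding strong enough to imitate a signal produces a large eigenvalue of $K^\circ$, and (5) limits the weight of that eigenvalue. In part (iii), the confounding is hidden in a covariance spike too weak to detect.

## 3 The Partial Test with Nuisance Parameters

Write $X\beta=X^{(1)}\beta^{(1)}+X^{(2)}\beta^{(2)}$, where $\beta^{(1)}\in\mathbb R^{p_1}$ is unknown and $\beta^{(2)}\in\mathbb R^{p_2}$. Consider

$$\widetilde H_0:\beta^{(2)}=\beta_0^{(2)}\quad\text{vs}\quad\widetilde H_1:\beta^{(2)}\ne\beta_0^{(2)}.$$

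Take $k\ge2(\kappa+p_1)$. In each block, use $r=k-\kappa-p_1$ orthonormal contrasts that annihilate the columns of $X^{(1)}$ as well as the polynomials. These contrasts depend only on the design. Put $R=H(Y-X^{(2)}\beta_0^{(2)})$ and $W=HX^{(2)}$, take $\alpha\in\mathbb R^{p_2}$, and form $\widetilde S$ and $\widetilde l_2$ as in Section 2.

**Theorem 3.1** *Suppose that* A1, A2 *and $\widetilde H_0$ hold, and that $p_1=O(n^\varrho)$ with $0\le\varrho<1$. Take $k=\lceil n^\varrho\log n\rceil$ and $q=n/\log n$. Then $\widetilde S\xrightarrow{d}N(0,1)$ if $s(1-\varrho)>d/4$, and $\widetilde l_2\xrightarrow{d}\chi_2^2$ if $s(1-\varrho)>d/2$. The convergence is uniform as in Theorem* 2.1, *and is also uniform over $\beta^{(1)}$.*

**Remark 3.1** For $d=s=1$, [7] assumes $p_1=O(n^{1/3})$. Theorem 3.1 allows every exponent below $1/2$ for $\widetilde l_2$, and every exponent below $3/4$ for $\widetilde S$.

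## 4 Discussion

The spectral bound in (5) has two effects. It gives a normal limit for every design, and it bounds the bias from $g$ by $\|f\|^2/\sqrt q$. Theorem 2.3 shows that the resulting exponent $d/4$ is the smallest one compatible with the optimal rate when $p=\lceil n^\gamma\rceil$ and $1\le\gamma<2$.

The power results do require assumptions on the design. Theorem 2.2 uses a small $q$, Theorem 2.3 uses a large one, and we do not claim optimality under strongly spiked covariance. The boundary of (7), the minimax rate outside (7), and a data-driven choice of $q$ remain open. When the spectral constraint is active, computing $A$ requires a semidefinite program. All results are asymptotic, and no numerical study is reported.

## Appendix

Every limit below is proved along an arbitrary sequence of admissible designs and parameters. This gives the stated uniformity.

Let $L$ be the strictly lower block triangular part of $A$. Then $A=L+L^{\mathrm T}$, $\|L\|_F^2=1/2$ and $U_\ell=R_\ell^{\mathrm T}L_\ell R$. The nonzero part of $L_\ell$ is a submatrix of $A$ with $r$ rows, so

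$$\|L_\ell\|^2\le1/q,\qquad\|L_\ell\|_F^2\le k/q.\tag{8}$$

Write $\|B\|_4=[\mathrm{tr}\{(B^{\mathrm T}B)^2\}]^{1/4}$. The second part of the next lemma is classical (see [24]), and its short proof is included for completeness.

**Lemma A.1** (i) *For large $n$, every extreme point of $\mathcal A$ has Frobenius norm one.*

(ii) *$\|L\|^2\le4q^{-1/2}$ and $\|L\|\le\lceil\log_2M\rceil q^{-1/2}$.*

*Proof* (i) Let $B\in\mathcal A$ with $\|B\|_F<1$. Fewer than $q$ eigenvalues of $B$ have modulus $q^{-1/2}$. The symmetric matrices supported on the span of the other eigenvectors form a space of dimension at least $(n'-q)^2/2$. Vanishing of the diagonal blocks imposes $n'(r+1)/2$ linear conditions. This number is smaller, because $q,r=o(n')$. Hence some nonzero $B_1$ in that space has zero diagonal blocks, and $B\pm tB_1\in\mathcal A$ for small $t$. So $B$ is not extreme.

(ii) Put $B=L-L^{\mathrm T}$, so that $2L=A+B$. We have $\mathrm{tr}(L^4)=0$, and $\mathrm{tr}(A^3B)=\mathrm{tr}(AB^3)=0$ because $B$ is skew-symmetric. Therefore

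$$0=\|A\|_4^4+\|B\|_4^4+4\,\mathrm{tr}(A^2B^2)+2\,\mathrm{tr}(ABAB).$$

Hölder's inequality for Schatten norms gives $\|B\|_4^2\le6\|A\|_4^2$. Thus $\|L\|\le\|L\|_4\le2\|A\|_4\le2q^{-1/4}$.

For the second bound, halve the set of blocks repeatedly. This writes $L$ as a sum of $\lceil\log_2M\rceil$ matrices, each consisting of submatrices of $A$ in disjoint rows and disjoint columns. Each summand has norm at most $\|A\|$. ∎

In the next two lemmas the design is fixed. Put $e=H\varepsilon$ and $\Omega=\mathrm{Var}(e)$. The vectors $e_\ell$ are independent, and $\Omega$ is block diagonal with eigenvalues in $[\sigma_0^2,\omega(0)]$. Define

$$s_U^2=\mathrm{tr}(\Omega L\Omega L^{\mathrm T}),\qquad s_V^2=v^{\mathrm T}\Omega v,\qquad Z_\ell^0=\big(e_\ell^{\mathrm T}L_\ell e/s_U,\ v_\ell^{\mathrm T}e_\ell/s_V\big)^{\mathrm T}.$$

Both $s_U$ and $s_V$ are bounded away from zero and infinity. For constant error variance $\sigma^2$, we have $2s_U=\sqrt2\sigma^2$ and $s_V=\sigma$.

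**Lemma A.2** *Under* A1 *and* (3),

$$\sum_\ell Z_\ell^0\xrightarrow{d}N(0,I_2),\qquad\sum_\ell Z_\ell^0Z_\ell^{0\mathrm T}\xrightarrow{p}I_2,\qquad\max_\ell\|Z_\ell^0\|\xrightarrow{p}0.$$

*Proof* The $Z_\ell^0$ are martingale differences when the blocks are revealed in order. Let $t=(q/k)^{1/8}\to\infty$. Let $\varepsilon_i'$ be $\varepsilon_i1(|\varepsilon_i|\le t)$ minus its mean, and put $e'=H\varepsilon'$ and $e''=e-e'$. Then $\mathrm{Var}(e'')\preceq\omega(t)I$.

Replacing $e$ by $e'$ changes the two numerators of $Z^0_\ell$ by

$$(e_\ell'')^{\mathrm T}L_\ell e+(e_\ell')^{\mathrm T}L_\ell e''\qquad\text{and}\qquad v_\ell^{\mathrm T}e_\ell''.$$

These are martingale differences with total variance $O\{\omega(t)\}$. Their sums and their sums of squares are therefore $o_p(1)$, and $s_U$, $s_V$ change by $o(1)$. So we may assume $E\varepsilon_i^4\le Ct^2$. By independence and $HH^{\mathrm T}=I$, for every vector $x$ and symmetric matrix $B$,

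$$E(x^{\mathrm T}e)^4\le Ct^2\|x\|^4,\qquad\mathrm{Var}(e^{\mathrm T}Be)\le Ct^2\|B\|_F^2.$$

The conditional variances of the two numerators sum to $e^{\mathrm T}L^{\mathrm T}\Omega Le$ and $s_V^2$. The first sum has mean $s_U^2$, and by Lemma A.1 its variance is at most $Ct^2\|L\|^2\le Ct^2q^{-1/2}\to0$. The conditional covariances sum to $v^{\mathrm T}\Omega Le$, which has mean zero and variance at most $C\|L\|^2\to0$. Hence the conditional covariance matrices of the $Z_\ell^0$ sum to $I_2+o_p(1)$.

Minkowski's inequality gives $E\|L_\ell e\|^4\le Ct^2\|L_\ell\|_F^4$. With (8), this yields

$$\sum_\ell E\|Z_\ell^0\|^4\le Ct^4\sum_\ell(\|L_\ell\|_F^4+\|v_\ell\|^4)\le Ct^4k/q\to0.\tag{9}$$

A martingale array is asymptotically normal if it satisfies Lindeberg's condition and its conditional variances sum in probability to a constant ([25], Corollary 3.1 and the remarks following it). Together with the Cramér–Wold device, this proves the first claim.

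The difference between $\sum Z_\ell^0Z_\ell^{0\mathrm T}$ and the sum of the conditional covariance matrices has mean squared Frobenius norm at most the left side of (9). This proves the second claim. The third follows directly from (9). ∎

Under (1), we have $R=e+m$ with $m=f+W\delta$. Define

$$\Gamma(m)=\|Am\|^2+\|Lm\|^2+\sum_\ell\|L_\ell^{\mathrm T}m_\ell\|^2+\sum_\ell(m_\ell^{\mathrm T}L_\ell m)^2.$$

**Lemma A.3** *Assume* A1 *and* (3). *If $\Gamma(m)\to0$ and $m^{\mathrm T}Am/(2s_U)\to\theta\in\mathbb R$, then $S\xrightarrow{d}N(\theta,1)$. If also $\sum_\ell(v_\ell^{\mathrm T}m_\ell)^2\to0$ and $v^{\mathrm T}m/s_V\to\theta'\in\mathbb R$, then $l_2$ converges to a $\chi^2_2$ variable with noncentrality $\theta^2+\theta'^2$.*

*Proof* We have

$$U_\ell-e_\ell^{\mathrm T}L_\ell e=e_\ell^{\mathrm T}L_\ell m+m_\ell^{\mathrm T}L_\ell e+m_\ell^{\mathrm T}L_\ell m.$$

The expected sum of squares of these differences is at most $C\Gamma(m)$. Their sum is $m^{\mathrm T}Ae+m^{\mathrm T}Am/2$, and $E(m^{\mathrm T}Ae)^2\le C\Gamma(m)$. Also $V_\ell-v_\ell^{\mathrm T}e_\ell=v_\ell^{\mathrm T}m_\ell$.

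Put $Z_\ell=(U_\ell/s_U,V_\ell/s_V)^{\mathrm T}$. Under both sets of hypotheses, Lemma A.2 gives

$$\sum Z_\ell\xrightarrow{d}N((\theta,\theta')^{\mathrm T},I_2),\qquad\sum Z_\ell Z_\ell^{\mathrm T}\xrightarrow{p}I_2,\qquad\max\|Z_\ell\|\xrightarrow{p}0.$$

Hence, uniformly for $\lambda$ in bounded sets,

$$F(\lambda):=\sum_\ell\log(1+\lambda^{\mathrm T}Z_\ell)=\lambda^{\mathrm T}\sum_\ell Z_\ell-\|\lambda\|^2/2+o_p(1).$$

By concavity, with probability tending to one $F$ has a stationary point $\widehat\lambda=\sum Z_\ell+o_p(1)$. The weights $\pi_\ell=\{M(1+\widehat\lambda^{\mathrm T}Z_\ell)\}^{-1}$ satisfy the constraints. They are optimal, because the arithmetic-geometric mean inequality gives $\prod_\ell\{M\pi_\ell(1+\widehat\lambda^{\mathrm T}Z_\ell)\}\le1$ for all feasible weights. Thus

$$l_2=2F(\widehat\lambda)=\Big\|\sum Z_\ell\Big\|^2+o_p(1).$$

The same argument for the first coordinate uses only the first set of hypotheses. It gives $S=\sum U_\ell/s_U+o_p(1)$. ∎

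Lemma A.3 also applies when the design and $\delta$ are random, A1 holds conditionally on them, and the hypotheses hold in probability. Indeed, the hypotheses then hold up to a deterministic $o(1)$ error on events of probability tending to one, and we can apply the lemma conditionally on those events.

*Proof of Theorem* 2.1 Under $H_0$ we have $m=f$. By (8) and Lemma A.1,

$$\Gamma(f)\le\frac{2\|f\|^2}q+\frac{4\|f\|^2}{\sqrt q}+\frac{\|f\|^4}q,\qquad|f^{\mathrm T}Af|\le\frac{\|f\|^2}{\sqrt q}.$$

By (4), both bounds tend to zero in case (i), and hence also in case (ii). In case (ii), $(v^{\mathrm T}f)^2$ and $\sum(v_\ell^{\mathrm T}f_\ell)^2$ are at most $\|f\|^2\to0$. Apply Lemma A.3 with $\theta=\theta'=0$. The last assertion follows because the default tuning gives $nh^{2s}\asymp n^{1-2s/d}(\log n)^{4s/d}$. ∎

We will twice use the following identity. Let $Q_\ell$ be independent random vectors with means $\mu_\ell$ and covariance matrices $C_\ell$. Write $\mu_{\ne\ell}=\sum_{j\ne\ell}\mu_j$, and use the subscripts $\ne\ell$ and $<\ell$ for other sums in the same way. Expanding around the means gives

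$$\mathrm{Var}\Big(\sum_{\ell\ne j}Q_\ell^{\mathrm T}Q_j\Big)=2\sum_{\ell\ne j}\mathrm{tr}(C_\ell C_j)+4\sum_\ell\mu_{\ne\ell}^{\mathrm T}C_\ell\,\mu_{\ne\ell}.\tag{10}$$

We also write $W=\Delta+G$, where $\Delta$ and $G$ are obtained by applying $H$ to the matrices with rows $\eta(T_i)^{\mathrm T}$ and $D_i^{\mathrm T}$. Applying (4) to each coordinate gives $\|\Delta_\ell\|_F^2\le Ckph^{2b}$.

*Proof of Theorem* 2.2 Condition on $T_1,\cdots,T_n$. The matrices $P_\ell=W_\ell^{\mathrm T}W_\ell$ are independent, and $EP_\ell=r\Sigma+\Delta_\ell^{\mathrm T}\Delta_\ell$. By A3 and A4,

$$r\Sigma\preceq EP_\ell\preceq\{1+o(1)\}k\Sigma.$$

Minkowski's inequality gives $E\|W_\ell u\|^4\le Ck^2(u^{\mathrm T}\Sigma u)^2$. A spectral decomposition and Minkowski's inequality again give $E\,\mathrm{tr}^2(BP_\ell)\le Ck^2\mathrm{tr}^2(B\Sigma)$ for $B\succeq0$. Applying this twice, for $\ell\ne j$,

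$$E\|K_{\ell j}\|_F^4=E\,\mathrm{tr}^2(P_\ell P_j)\le Ck^4\tau^2.\tag{11}$$

*Step 1: the weights.* For $\ell\ne j$ we have $E\|K_{\ell j}\|_F^2=\{1+o(1)\}k^2\tau$. Terms with disjoint index pairs are independent, so (11) gives $\mathrm{Var}(\|K^\circ\|_F^2)\le CM^3k^4\tau^2$. Hence

$$\|K^\circ\|_F^2=\{1+o_p(1)\}n^2\tau.\tag{12}$$

Next, $\|K^\circ\|_4^4$ is the sum of $\mathrm{tr}(K_{j_1j_2}K_{j_2j_3}K_{j_3j_4}K_{j_4j_1})$ over indices in which cyclic neighbours differ. A term with four distinct indices has mean $\mathrm{tr}(\prod_iEP_{j_i})$. By Hölder's inequality, its modulus is at most $Ck^4\mathrm{tr}(\Sigma^4)$. By (11), each of the other $O(M^3)$ terms has mean at most $Ck^4\tau^2$ in modulus. Therefore

$$\|K^\circ\|^4/\|K^\circ\|_F^4=O_p\{\mathrm{tr}(\Sigma^4)/\tau^2+k/n\}=o_p(q^{-2}),$$

and $A=K^\circ/\|K^\circ\|_F$ with probability tending to one.

*Step 2: the quadratic part.* Let $Q_\ell=W_\ell^{\mathrm T}m_\ell$ and $\zeta=k(\delta^{\mathrm T}\Sigma\delta+h^{2s})\to0$. Since $E\|m_\ell\|^4\le C\zeta^2$, the Cauchy–Schwarz inequality gives $E(Q_\ell Q_\ell^{\mathrm T})\preceq Ck\zeta\Sigma$. The mean $\mu_\ell=r\Sigma\delta+\Delta_\ell^{\mathrm T}(\Delta_\ell\delta+f_\ell)$ satisfies

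$$\|\mu_\ell-r\Sigma\delta\|\le Ck(ph^{2b}\|\delta\|+\sqrt p\,h^{b+s})=o(k\tau^{1/4}n^{-1/2}),\tag{13}$$

because $\|\delta\|\le C\|\Sigma\delta\|=O(\tau^{1/4}n^{-1/2})$ and $\tau\ge c$. A4 also implies $\|\Sigma\|=o(\sqrt\tau)$. So, uniformly over all sums $Q$ of distinct vectors $Q_j$,

$$E(Q^{\mathrm T}\Sigma Q)\le Cn\sqrt\tau\,\|\Sigma\|+Cn\zeta\tau=o(n\tau).$$

On the event of Step 1, $\|K^\circ\|_F^2\,\Gamma(m)$ equals

$$\sum_\ell\|W_\ell Q_{\ne\ell}\|^2+\sum_\ell\|W_\ell Q_{<\ell}\|^2+\sum_{j<\ell}\|W_jQ_\ell\|^2+\sum_\ell(Q_\ell^{\mathrm T}Q_{<\ell})^2.$$

By independence, the first, second and fourth sums have means at most $Mk\cdot o(n\tau)$. The third has mean at most $CM^2k^2\zeta\tau$. Hence $\Gamma(m)=o_p(1)$ by (12).

By (13), $m^{\mathrm T}K^\circ m=\sum_{\ell\ne j}Q_\ell^{\mathrm T}Q_j$ has mean $n^2\|\Sigma\delta\|^2+o(n\sqrt\tau)$. By (10), its variance is at most $Cn^2(\zeta^2\tau+\zeta\sqrt\tau\|\Sigma\|)=o(n^2\tau)$. So $m^{\mathrm T}Am/(\sqrt2\sigma^2)\xrightarrow{p}\theta$, and Lemma A.3 gives the limit of $S$.

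*Step 3: the linear part.* Scale $\alpha$ so that $\alpha^{\mathrm T}\Sigma\alpha=1$; then $\|\alpha\|\le C$. The moment bounds above give $\|W\alpha\|^2/n\xrightarrow{p}1$ and

$$\max_\ell\|W_\ell\alpha\|^2/n=O_p(M^{-1/2})=o_p(1/q).$$

Thus $v=W\alpha/\|W\alpha\|$ with probability tending to one, and then $v_\ell^{\mathrm T}m_\ell=\alpha^{\mathrm T}Q_\ell/\|W\alpha\|$. Since $\sum E(\alpha^{\mathrm T}Q_\ell)^2\le Cn\zeta$, we obtain $\sum(v_\ell^{\mathrm T}m_\ell)^2=o_p(1)$ and $\sum\alpha^{\mathrm T}(Q_\ell-\mu_\ell)=o_p(\sqrt n)$. The first bound in (13) and the additional hypotheses give $\sum\alpha^{\mathrm T}\mu_\ell/\sqrt n\to\sigma\theta'$. Lemma A.3 now gives the limit of $l_2$. ∎

For Theorem 2.3 we use three standard facts.

(F1) If $G$ is an $n'\times p$ standard Gaussian matrix and $n'\le n\le p$, then $\|GG^{\mathrm T}-pI\|=O_p(\sqrt{np})$ ([26], Theorem 4.6.1).

(F2) If $z$ is a standard Gaussian vector, then $P(|z^{\mathrm T}Bz-\mathrm{tr}B|>t)\le2\exp\{-c\min(t^2/\|B\|_F^2,\,t/\|B\|)\}$ ([26], Theorem 6.2.1).

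(F3) If $u$ is uniform on the unit sphere of $\mathbb R^p$, then $Ee^{x^{\mathrm T}u}\le e^{\|x\|^2/(2p)}$. For symmetric $B$, $E(u^{\mathrm T}Bu)=\mathrm{tr}(B)/p$ and $\mathrm{Var}(u^{\mathrm T}Bu)\le2\|B\|_F^2/p^2$.

*Proof of Theorem* 2.3(i) Condition on $T_1,\cdots,T_n$, so that $G$ is a standard Gaussian matrix. Put $K_G=GG^{\mathrm T}$. Removing the diagonal blocks at most doubles the operator norm, so (F1) gives $\|K_G^\circ\|=O_p(\sqrt{np})$. The computation leading to (12), with $\eta=0$, gives $\|K_G^\circ\|_F=\{1+o_p(1)\}n\sqrt p$. Since $q=o(n)$,

$$P(K_G^\circ/\|K_G^\circ\|_F\in\mathcal A)\to1.\tag{14}$$

Also $\|G\|^2=O_p(p)$ and $E\|\Delta G^{\mathrm T}\|_F^2=n'\|\Delta\|_F^2$.

Let $\delta$ be either zero or uniform on the sphere (6), independently of the design and the errors. Denote the radius of this sphere by $\rho$. We have $\|\eta(T_i)\|^2\le p$, so (F3) and Gaussian tails give $\max_i(X_i^{\mathrm T}\delta)^2=O_p(\rho^2\log n)$. Since $\gamma<2$, it follows that

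$$\bar m:=\max_\ell\|m_\ell\|^2=O_p\{k(h^{2s}+\rho^2\log n)\}=O_p(n^{-c}).$$

By (8) and the second bound in Lemma A.1(ii),

$$\Gamma(m)\le C(\log n)^2q^{-1}\|m\|^2(1+\bar m)\le C(\log n)^3\,\bar m(1+\bar m)=o_p(1).$$

By Lemma A.3, it remains to find the limit of $m^{\mathrm T}Am$.

*Size.* The case $s>d/4$ is covered by Theorem 2.1. Otherwise (7) gives $s+b>d(2+\gamma)/4$ and $b>d(1+\gamma)/4$, so that

$$\|\Delta\|_F^2\le Cnph^{2b}=o(\sqrt{np}),\qquad\|\Delta\|_F^2\|f\|^2\le Cn^2ph^{2(s+b)}=o(n\sqrt p).\tag{15}$$

Using $n\le p$, we get

$$\|K-K_G\|_F\le\|\Delta\|_F^2+2\|\Delta G^{\mathrm T}\|_F=o_p(\sqrt{np}).$$

So $K^\circ$ obeys the same norm estimates as $K_G^\circ$, and $A=K^\circ/\|K^\circ\|_F$ with probability tending to one.

The vectors $Q_\ell=W_\ell^{\mathrm T}f_\ell$ are independent $N(\Delta_\ell^{\mathrm T}f_\ell,\|f_\ell\|^2I_p)$, and the norms of their means sum to at most $\|\Delta\|_F\|f\|$. By (15), $f^{\mathrm T}K^\circ f$ has mean $o(n\sqrt p)$. By (10) and $\|f\|^2=o(n)$, its variance is at most

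$$2p\|f\|^4+4\|\Delta\|_F^2\|f\|^4=o(n^2p).$$

Hence $f^{\mathrm T}Af=o_p(1)$, and the size tends to $a$.

*Power.* If $\eta=0$ or $b>d(\gamma-1)/4$, then

$$q^{-1/2}\|\Delta\|_F^2=o(n\sqrt p).\tag{16}$$

Since $q\le p$, this implies

$$\sup_{B\in\mathcal A}|\mathrm{tr}\{B(K-K_G)\}|\le q^{-1/2}\|\Delta\|_F^2+2\|\Delta G^{\mathrm T}\|_F=o_p(n\sqrt p).$$

By (14) and the definition of $A$, it follows that $\mathrm{tr}(AK)=\{1+o_p(1)\}n\sqrt p$. Moreover,

$$\|W^{\mathrm T}AW\|_F\le\|G\|^2+2q^{-1/2}\|G\|\|\Delta\|_F+q^{-1/2}\|\Delta\|_F^2=o_p(n\sqrt p).$$

As $\rho^2/p=\sqrt2\theta\sigma^2/(n\sqrt p)$, (F3) yields $\delta^{\mathrm T}W^{\mathrm T}AW\delta=\sqrt2\theta\sigma^2+o_p(1)$.

Given the design, $f^{\mathrm T}AW\delta$ has mean zero and variance

$$\frac{\rho^2}p\|W^{\mathrm T}Af\|^2\le\frac{C(\|G\|^2+\|\Delta\|_F^2)\|f\|^2}{qn\sqrt p}.$$

The term with $G$ is $o_p(1)$, because $\|f\|^2=o(q)$ and $p=o(n^2)$. The term with $\Delta$ tends to zero by (16) and $\|f\|^2=o(\sqrt q)$ when $s>d/4$, and by (15) otherwise. We have already shown $f^{\mathrm T}Af=o_p(1)$ in both cases. Thus $m^{\mathrm T}Am/(\sqrt2\sigma^2)\xrightarrow{p}\theta$, and the average power tends to $\Phi(\theta-z_a)$.

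Finally, $S$ is a function of $(K,R)$. If $\eta=0$, rotation invariance shows that the law of $(K,R)$ depends on $\delta$ only through $\|\delta\|$. The power is then constant on the sphere, which gives the limit of $\Pi_n$. ∎

For the lower bounds, let $\mathcal N\sim N(0,1)$, and define

$$F_\infty(x)=e^{\theta x-\theta^2/2},\qquad F_j=\min(F_\infty,j),\qquad\epsilon_j^2=E\{F_\infty(\mathcal N)-F_j(\mathcal N)\}^2.$$

Then $\epsilon_j\to0$ as $j\to\infty$.

**Lemma A.4** *Let $\mathbb P_*$ be a sequence of probability measures with expectation $E_*$. Let $\mathcal L\ge0$ satisfy $E_*\mathcal L\to1$ and $\limsup E_*\mathcal L^2\le e^{\theta^2}$. Suppose that a statistic $\Xi$ converges in law to $N(0,1)$ under $\mathbb P_*$ and to $N(\theta,1)$ under $\mathcal L\,d\mathbb P_*$. Then $\limsup_nE_*|\mathcal L-F_j(\Xi)|\le\epsilon_j$ for every $j$.*

*Proof* The function $F_j$ is bounded and continuous. Expanding the square gives

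$$\limsup_nE_*\{\mathcal L-F_j(\Xi)\}^2\le e^{\theta^2}-2EF_j(\mathcal N+\theta)+EF_j(\mathcal N)^2.$$

The right side equals $\epsilon_j^2$, because $EF_\infty(\mathcal N)^2=e^{\theta^2}$ and $EF_j(\mathcal N+\theta)=E\{F_j(\mathcal N)F_\infty(\mathcal N)\}$. ∎

*Proof of Theorem* 2.3(ii) *and* (iii) We may take $\beta_0=0$. For (ii), set $w=0$. For (iii), set $w=n^{-x}$, where the hypotheses allow us to choose

$$2s/d<x<\min\{1/2,\ 1+\gamma/2-2b/d\}.\tag{17}$$

*Step 1: three mixtures.* Take a smooth function $\varphi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\varphi^2(t-j)=1$. Put $h_0=(n\log n)^{-1/d}$ and

$$\xi(t)=\sum_{j\in\mathbb Z^d}\vartheta_j\varphi(t/h_0-j),$$

where the $\vartheta_j$ are independent standard normal variables. Define $\sigma_1$ and $\rho$ by $\rho^2=\theta\sigma_1^2\sqrt{2p}/n$ and $\sigma_1^2+\rho^2=1-w$. Then $\sigma_1\to1$.

Let $u$ be uniform on the unit sphere of $\mathbb R^p$, and let $z\sim N(0,I_p/p)$, with $u$, $z$ and $\xi(\cdot)$ independent. Consider the following mixtures of laws of the sample, each with $g=\sqrt w\,\xi(\cdot)$. The last is used only for (iii).

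| Mixture | $\delta$ | $\eta(t)$ | $\sigma^2$ |
|---|---|---|---|
| $\mathbb P_*$ | $0$ | $0$ | $1-w$ |
| $\mathbb P_1$ | $\rho u$ | $0$ | $\sigma_1^2$ |
| $\mathbb P_0$ | $0$ | $\rho w^{-1/2}\xi(t)z$ | $1-w$ |

Only $O(n\log n)$ coefficients $\vartheta_j$ affect $[0,1]^d$, and the bumps have bounded overlap. Hence the Hölder constant of $g$ is $O_p(\sqrt{w\log n}\,h_0^{-s})$. Under $\mathbb P_0$, the largest Hölder constant of the $\eta_j$ is $O_p\{\rho(wp)^{-1/2}h_0^{-b}\log n\}$. Both are $o_p(1)$ by (17). So, with prior probability tending to one, $\mathbb P_*$ and $\mathbb P_0$ draw null laws in $\mathcal G(s,b)$, and $\mathbb P_1$ draws an alternative that enters $\Pi_n$.

Given the $T_i$, the vector $\xi=(\xi(T_1),\cdots,\xi(T_n))^{\mathrm T}$ is $N(0,\Psi)$, where $\Psi$ is a correlation matrix. Its entry $\Psi_{ij}$ vanishes unless $\|T_i-T_j\|_\infty\le2h_0$. Given $T_i$, the number of such neighbours $j\ne i$ is binomial with mean at most $4^d/\log n$. A binomial tail bound with a union bound, and Markov's inequality, show that with probability tending to one

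$$\|\Psi\|\le\log n,\qquad n\le\mathrm{tr}(\Psi^2)\le n\{1+(\log n)^{-1/2}\}.\tag{18}$$

In Steps 2 and 3 we condition on any sequence of values of the $T_i$ satisfying (18).

Under all three mixtures, $Y\sim N(0,\Lambda)$ with $\Lambda=(1-w)I+w\Psi$, and $\|\Lambda-I\|\to0$. Both $\|Y\|^2/n$ and $\|\xi\|^2/n$ tend to one in probability. Under $\mathbb P_*$, the matrix $X$ is standard Gaussian and independent of $Y$. Therefore

$$\Xi=\frac{\|X^{\mathrm T}Y\|^2/\|Y\|^2-p}{\sqrt{2p}}\xrightarrow{d}N(0,1)\qquad\text{under }\mathbb P_*.$$

*Step 2: Lemma* A.4 *applies to $\mathcal L_1=d\mathbb P_1/d\mathbb P_*$.* Under $\mathbb P_1$ and given $(u,Y)$, we have $Xu\sim N(\rho\Lambda^{-1}Y,\ I-\rho^2\Lambda^{-1})$. So the component of $X^{\mathrm T}Y/\|Y\|$ along $u$ is $\{1+o_p(1)\}\rho\sqrt n$. The orthogonal component has squared norm distributed as $\chi^2_{p-1}$. Hence $\Xi\xrightarrow{d}N(\theta,1)$.

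Let $\lambda_i$ be the eigenvalues of $\Lambda$. Rotate the rows of $(X,Y)$ to an eigenbasis of $\Lambda$, and standardize the responses. Given $u$, the rows are now independent and centered Gaussian. In row $i$, the covariates and the response have identity covariances and cross-covariance $c_iu$, where $c_i^2=\rho^2/\lambda_i$.

For symmetric $B$ and $B'$ of small norm, the likelihood ratios of $N(0,I+B)$ and $N(0,I+B')$ to $N(0,I)$ have inner product $\det(I-BB')^{-1/2}$ under $N(0,I)$. With $u'$ an independent copy of $u$, this gives

$$E_*\mathcal L_1^2=E\prod_{i=1}^n(1-c_i^2u^{\mathrm T}u')^{-1}\le E\exp\big\{\theta\sqrt{2p}\,u^{\mathrm T}u'+o(1)\sqrt p\,|u^{\mathrm T}u'|\big\}.$$

Here we used $\max c_i\to0$ and $\sum c_i^2\sim\theta\sqrt{2p}$. Now $\sqrt p\,u^{\mathrm T}u'\xrightarrow{d}N(0,1)$, and (F3) gives uniform integrability. So the right side tends to $e^{\theta^2}$.

*Step 3: Lemma* A.4 *applies to a truncation of $\mathbb P_0$.* Put $\psi=\rho^2/(wp)$. Under $\mathbb P_0$ and given $(\xi,Y)$, the columns of $X$ are independent $N(0,I+\psi\xi\xi^{\mathrm T})$. So $\|X^{\mathrm T}Y\|^2/\|Y\|^2$ is a $\chi_p^2$ variable multiplied by $1+\psi(\xi^{\mathrm T}Y)^2/\|Y\|^2$. Since $\xi^{\mathrm T}Y=\sqrt w\|\xi\|^2+O_p(\sqrt n)$ and $wn\to\infty$, this factor is $1+\{\theta+o_p(1)\}\sqrt{2/p}$. Again $\Xi\xrightarrow{d}N(\theta,1)$.

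Restrict the mixture $\mathbb P_0$ to $\|\xi\|^2\le2n$, which removes mass $o(1)$. Let $\mathcal L_0$ be the density of the restricted measure with respect to $\mathbb P_*$. Let $\xi$ and $\xi'$ be conditionally independent draws from the law of $\xi$ given $Y$ under $\mathbb P_0$. The law of $Y$ is the same under $\mathbb P_0$ and $\mathbb P_*$, so the determinant formula gives

$$E_*\mathcal L_0^2=E\big[\{1-\psi^2(\xi^{\mathrm T}\xi')^2\}^{-p/2}\,1(\|\xi\|^2\le2n,\ \|\xi'\|^2\le2n)\big].$$

The formula applies because $\psi n\asymp1/(w\sqrt p)\le n^{x-1/2}\to0$. Put $y=\xi^{\mathrm T}\xi'/(wn)$. Since $p\psi^2w^2n^2/2\to\theta^2$,

$$E_*\mathcal L_0^2\le E\big[\exp\{(\theta^2+o(1))y^2\}\,1(|y|\le2/w)\big].\tag{19}$$

We have $E(\xi|Y)=\sqrt w\,\Psi\Lambda^{-1}Y$. Thus $Ey=\mathrm{tr}(\Psi\Lambda^{-1}\Psi)/n\to1$ by (18).

The vector $(\xi,\xi')$ is centered Gaussian, and its covariance matrix has norm at most $2\log n$. So $\xi^{\mathrm T}\xi'$ is a quadratic form in $2n$ standard normal variables whose matrix has operator norm at most $\log n$. By (F2),

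$$P(|y-Ey|>t)\le2\exp\{-cw^2nt^2/(\log n)^2\},\qquad0\le t\le3/w.$$

Since $x<1/2$, we have $w^2n/(\log n)^2\to\infty$. Hence $y\xrightarrow{p}1$, and $E\{e^{Cy^2}1(|y|\le2/w)\}$ stays bounded for every fixed $C$. By uniform integrability, the right side of (19) tends to $e^{\theta^2}$.

*Step 4: conclusion.* The bounds from Lemma A.4 hold uniformly on the event (18). The $T_i$ have the same law under all three mixtures, so we can integrate over them. Write $E_0$ and $E_1$ for expectations under $\mathbb P_0$ and $\mathbb P_1$, and let $\phi_n$ be valid.

For (iii), both $\mathcal L_0$ and $\mathcal L_1$ are within $\epsilon_j+o(1)$ of $F_j(\Xi)$ in $L^1(\mathbb P_*)$, for every $j$. So the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ tends to zero. By Step 1,

$$\Pi_n(\phi_n)\le E_1\phi_n+o(1)=E_0\phi_n+o(1)\le a+o(1).$$

For (ii), put $\lambda=F_\infty(z_a)$. Since $\phi_nF_j(\Xi)\le\lambda\phi_n+\{F_j(\Xi)-\lambda\}_+$, Step 2 gives

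$$\limsup_nE_1\phi_n\le\lambda a+E\{F_\infty(\mathcal N)-\lambda\}_++\epsilon_j=\Phi(\theta-z_a)+\epsilon_j.$$

Let $j\to\infty$. As $w=0$, this argument involves only laws with $g=0$ and $\eta=0$. ∎

*Proof of Theorem* 3.1 For large $n$, the stated tuning satisfies (3) and $k\ge2(\kappa+p_1)$, and $n'\ge n/3$. The matrix $H$ depends only on the design, has orthonormal rows supported on the blocks, and satisfies (4). Since $HX^{(1)}=0$, we have $R=e+f$ under $\widetilde H_0$ for every $\beta^{(1)}$.

Lemmas A.1–A.3 and the proof of Theorem 2.1 use only these properties, together with $r\le k$ and $q,k=o(n')$. They therefore apply without change. Finally,

$$nh^{2s}\asymp n^{1-2s(1-\varrho)/d}(\log n)^{4s/d}.$$

This is $o(\sqrt q)$ if $s(1-\varrho)>d/4$, and it is $o(1)$ if $s(1-\varrho)>d/2$. ∎
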